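\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, mathtools, dsfont}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Hfin}{\mathcal{H}_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\seq}{\subseteq}
\newcommand{\one}{\mathds{1}}
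\renewcommand{\emptyset}{\varnothing}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\evc}{eVCdim}

\title[RER Classes and Computable Sample Compression]{Recursively Enumerably Representable Classes and the Limits of Computable Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sample compression in the framework of computable probably approximately correct (CPAC) learning. Moran and Yehudayoff compressed every class of VC-dimension $d$ to bounded size, reconstructing by a majority vote of $O(2^d)$ members of the class. Chernikov recently showed that a single member suffices. We prove that for algorithms the exponential number of voters is necessary, and we determine it up to an additive error of two. Every recursively enumerably representable (RER) class of VC-dimension $d$ has a computable scheme of bounded size with $2^{d+1}-1$ voters. With $r\leq 2^{d+1}-4$ voters, combined by arbitrary Boolean functions, computable schemes must in the worst case keep $\Omega(m^{1/\lceil r/2\rceil})$ out of $m$ examples. This is tight up to a logarithmic factor. For proper compression the failure is complete: on some RER class of VC-dimension $2$ and effective VC-dimension at most $3$, every computable proper scheme has to keep all $m$ examples. The lower bounds allow any amount of side information depending on $m$. On the positive side, computable proper schemes of bounded size exist for RER classes of VC-dimension $1$, and for all classes of finite VC-dimension with a total computable empirical risk minimizer.
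\end{abstract}
\maketitle

\section{Introduction}
In the \textit{Probably Approximately Correct} (PAC) model, a learner has to find an accurate classifier from finitely many random examples. By the \textit{Fundamental Theorem of Statistical Learning} \cite{blumer}, this is possible for a hypothesis class exactly if its \textit{Vapnik--Chervonenkis dimension} (VC-dimension) is finite. The theorem treats learners as abstract functions. The theory of \textit{computable} PAC (CPAC) learning, started in \cite{agar}, asks which parts of it survive when learners have to be algorithms.

The failures that have shaped this theory concern the agnostic setting, where a learner must cope with arbitrary data. There, finite VC-dimension is not enough \cite{sterk}, and it has to be replaced by the \textit{effective} VC-dimension of \cite{rose}. The realizable setting looks much tamer. If a class is \textit{recursively enumerably representable} (RER), that is, if an algorithm lists its members, then finite VC-dimension already gives a computable proper learner \cite{agar}. Kattermann and Krapp \cite{kk} showed that, conversely, computable proper learning always takes place inside an RER subclass. Thus RER classes are the natural setting for a computable Fundamental Theorem, and one might expect their realizable theory to agree with the classical one.

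This paper tests that expectation on a further characterization of learnability. A \textit{sample compression scheme}, introduced by Littlestone and Warmuth \cite{lw}, selects a few examples from a sample. From these and some side information it reconstructs a hypothesis that is correct on the whole sample. Moran and Yehudayoff \cite{my} proved that every class of VC-dimension $d$ has a scheme whose size depends only on $d$. Their reconstruction is a majority vote of $O(2^d)$ members of the class. Whether it can be made \textit{proper}, so that it returns a single member, remained open (see \cite{emx}) until Chernikov \cite{chernikov} gave a positive answer. The optimal size of proper schemes is now known to be $2^{\Theta(d)}$ \cite{chernikov, expo}. Classically, therefore, proper learning and proper compression are equivalent.

We show that this equivalence breaks down for algorithms, and that it does so on the realizable side. Some RER class of VC-dimension $2$ forces every computable proper scheme to keep entire samples of every length. Allowing a few voters does not restore bounded size. In fact, there is a sharp threshold at about $2^{d+1}$ voters. Below it the number of kept examples is a power of the sample length, whose exponent we determine, and above it this number is bounded. So the large majority vote of \cite{my}, which Chernikov's theorem removes from the classical theory, cannot be removed from the computable one. Our lower bounds restrict the form of the reconstructed hypothesis, and they do not decide whether unrestricted schemes of size $O(d)$ exist.

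\subsection{Organization and contributions.}
Section~\ref{sec prelims} collects the required notions and known results. Section~\ref{sec votes} contains the upper bounds for RER classes. Theorem~\ref{thm tradeoff} applies to any number of voters, and Theorem~\ref{thm bounded} refines the argument of \cite{my} to obtain bounded size with $2^{d+1}-1$ voters.

Our main result, Theorem~\ref{thm main}, is proved in Section~\ref{sec lower}. It matches the first upper bound up to a logarithmic factor whenever there are at most $2^{d+1}-4$ voters. The proof uses Ramsey theory to exhaust the messages of a given reconstruction algorithm, while the VC-dimension stays independent of the number of messages.

Section~\ref{sec proper} treats proper schemes. Theorem~\ref{thm proper} shows that they can fail completely even if the effective VC-dimension is at most $3$. Hence the remedy that works for agnostic learning does not work here. The example is optimal in two respects: its VC-dimension cannot be lowered to $1$ (Theorem~\ref{thm one}), and it cannot have a total computable empirical risk minimizer (Theorem~\ref{thm total}). Table~\ref{table main} gives an overview. Section~\ref{sec sum} states two open questions, and Appendix~\ref{app sparse} proves the lemma that controls the effective VC-dimension.

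\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c||c|}
\hline
Reconstruction & Classical & Computable & Theorems\\ \hline\hline
proper, $d=1$ & bounded & bounded & \ref{thm one}\\ \hline
proper, $d\geq 2$ & bounded & $m$ & \ref{thm proper}\\ \hline
$r\leq 2^{d+1}-4$ voters & bounded & $\widetilde{\Theta}\big(m^{1/\lceil r/2\rceil}\big)$ & \ref{thm tradeoff}, \ref{thm main}\\ \hline
$r\geq 2^{d+1}-1$ voters & bounded & bounded & \ref{thm bounded}\\ \hline
\end{tabular}
\vspace{2mm}
\caption{Number of examples kept from a sample of length $m$, in the worst case over RER classes of VC-dimension at most $d$. The notation $\widetilde\Theta$ hides a factor $O_{d,r}(\log m)$. The classical column follows from \cite{chernikov}.}\label{table main}
\end{table}

\section{Preliminaries}\label{sec prelims}
\noindent We follow the notation of \cite{kk}. The domain is $\X=\N=\{0,1,\dots\}$, the label set is $\Y=\{0,1\}$, and $[n]\coloneqq\{1,\dots,n\}$. Addition modulo $2$ is written $\oplus$. A \textit{hypothesis} is a function $\X\to\Y$, and a \textit{class} is a nonempty set of hypotheses. The class $\Hfin$ consists of the hypotheses taking the value $1$ only finitely often.

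A \textit{sample} is a finite sequence of \textit{examples} $(x,y)\in\X\times\Y$. A hypothesis $h$ \textit{errs} on $(x,y)$ if $h(x)\neq y$, and it is \textit{consistent} with a sample if it errs on none of its examples. We write $\S_\H$ for the set of nonempty samples consistent with some member of $\H$. An \textit{empirical risk minimizer} (ERM) for $\H$ maps a sample to a member of $\H$ with the fewest errors on it.

\begin{definition}
A class $\H$ \textbf{shatters} $Z\seq\X$ if every function $Z\to\Y$ extends to a member of $\H$. The \textbf{VC-dimension} $\vc(\H)$ is the supremum of the sizes of finite shattered sets. The \textbf{effective VC-dimension} $\evc(\H)$ is the infimum of all $n$ for which an algorithm, given $x_0,\dots,x_n\in\X$, finds a tuple in $\Y^{n+1}$ that differs from $(h(x_0),\dots,h(x_n))$ for all $h\in\H$. The class is \textbf{RER} if $\H=\{h_0,h_1,\dots\}$ for some sequence such that a program for $h_n$ can be computed from $n$.
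\end{definition}

A partial map whose values are hypotheses is \textit{computable} if some algorithm halts exactly on its domain and returns a program for the value. A \textit{learner} is a partial map from samples to hypotheses, and it is \textit{proper} if its values lie in $\H$. The class $\H$ is \textit{agnostically CPAC learnable} if there are a total computable learner and a function $m_\H$ with the following property. For every distribution on $\X\times\Y$, given at least $m_\H(a,b)$ independent examples, the learner returns with probability at least $1-1/b$ a hypothesis whose error probability exceeds the infimum over $\H$ by at most $1/a$. In the \textit{realizable} version only distributions on which some $h\in\H$ has error probability zero are considered, and the learner need only be defined on $\S_\H$. One writes \textit{SCPAC} if $m_\H$ is computable. We use these notions only through the following characterizations.

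\begin{fact}[Computable Fundamental Theorems]\label{fact ft}
Let $\H$ be a class.
\begin{enumerate}
\item $\H$ is properly realizably SCPAC learnable if and only if it contains an RER class $\G$ with $\vc(\G)<\infty$ and $\S_\G=\S_\H$ \textup{\cite{agar, kk}}.
\item $\H$ is properly agnostically SCPAC learnable if and only if $\vc(\H)<\infty$ and $\H$ has a total computable ERM \textup{\cite{sterk}}.
\item $\H$ is agnostically CPAC learnable if and only if $\evc(\H)<\infty$ \textup{\cite{sterk, rose}}.
\end{enumerate}
\end{fact}

We call a $\Y$-valued function $g$ a \textit{combination} of $h_1,\dots,h_r$ if there is some $\beta\colon\Y^r\to\Y$ with $g(x)=\beta(h_1(x),\dots,h_r(x))$ for all $x$. The $h_i$ need not be distinct.

\begin{definition}\label{def scheme}
A \textbf{compression scheme} for $\H$ is a pair $(\kappa,\rho)$ of the following form. The map $\kappa$ sends each $S\in\S_\H$ to a pair $(T,t)$, where the \textit{kernel} $T$ is a possibly empty subsequence of $S$ and $t\in\N$ is a \textit{tag}. For each $m$, only finitely many tags occur on samples of length $m$. The \textit{reconstruction} $\rho$ is a partial map from pairs $(T,t)$ to hypotheses, such that $\rho(\kappa(S))$ is defined and consistent with $S$ for all $S\in\S_\H$.

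We write $k(m)$ for the largest length of a kernel of a sample of length at most $m$. The scheme
\begin{enumerate}
\item is \textbf{bounded} if all kernel lengths and tags are bounded by a constant,
\item is \textbf{proper} if $\rho(\kappa(S))\in\H$ for all $S\in\S_\H$,
\item has \textbf{$r$ voters} if each $\rho(\kappa(S))$ is a combination of $r$ members of $\H$,
\item is \textbf{computable} if $\rho$ is computable and an algorithm computes $\kappa$ on $\S_\H$.
\end{enumerate}
\end{definition}

\noindent This definition is deliberately generous, which strengthens our lower bounds. The number of tags may grow arbitrarily fast with $m$, so a tag can record $m$, the positions of the kept examples, or a reordering of them. The function $\beta$ may depend on the sample, and the reconstruction need not reveal $\beta$ or the voters.

\begin{fact}[Proper compression, \cite{chernikov}]\label{fact chernikov}
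For every $d$ there are $K,M\in\N$ such that every class of VC-dimension at most $d$, on a finite or infinite domain, has a proper compression scheme with kernels of length at most $K$ and tags below $M$. Here samples and kernels may be regarded as sets of examples.
\end{fact}

\noindent Among our theorems, only Theorem~\ref{thm total} relies on this result. We also need the $\eps$-net theorem.

\begin{fact}[\cite{hw, blumer}]\label{fact net}
There is an absolute constant $c$ with the following property. Let $d\geq1$, $\vc(\H)\leq d$, $S\in\S_\H$ and $0<\eps\leq 1/2$. For every probability distribution on the positions of $S$ there is a subsequence $T$ of length at most $(cd/\eps)\log(2/\eps)$ such that every $h\in\H$ consistent with $T$ errs with probability at most $\eps$.
\end{fact}

\section{Majority Votes}\label{sec votes}
\noindent Throughout this section, $\H=\{h_0,h_1,\dots\}$ is an RER class with $\vc(\H)\leq d$, where $d\geq 1$. Let $\A(T)$ be the first $h_n$ consistent with $T$. This map is computable, and it is defined on all subsequences of samples in $\S_\H$.

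Both schemes below have the same form. Given $S$, we search exhaustively for subsequences $T_1,\dots,T_{2s-1}$ of least total length such that the majority vote of $\A(T_1),\dots,\A(T_{2s-1})$ is consistent with $S$. The kernel is their union, and the tag records which kept examples belong to which $T_i$. This takes $2s-1$ bits per kept example. Such a scheme is computable, so it only remains to show that short subsequences exist. The first argument is a variant of boosting by majority \cite{freund}.

\begin{theorem}\label{thm tradeoff}
For every $s\geq 1$, the class $\H$ has a computable compression scheme with $2s-1$ voters and $k(m)=O\big(ds^3m^{1/s}\log(2sm)\big)$.
\end{theorem}
\begin{proof}
Let $S\in\S_\H$ have length $m$ and put $\eps\coloneqq m^{-1/s}/(2s)$. We choose $T_i$ and $g_i\coloneqq\A(T_i)$ successively. For $0\leq j<s$ let $B_{i,j}$ be the set of positions on which exactly $j$ of $g_1,\dots,g_{i-1}$ err. Apply Fact~\ref{fact net} to the uniform distribution on each nonempty $B_{i,j}$, and let $T_i$ be the union of the resulting subsequences. Then $g_i$ errs on at most $\eps|B_{i,j}|$ positions of $B_{i,j}$, and the total length is as claimed.

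Let $n_j$ count the positions on which at least $j$ of $g_1,\dots,g_{2s-1}$ err. A position that suffers its $(j+1)$-th error from $g_i$ lies in $B_{i,j}$, and $|B_{i,j}|\leq n_j$. Hence $n_{j+1}\leq(2s-1)\eps n_j$ for $j<s$. This gives $n_s\leq m((2s-1)\eps)^s<1$, so the majority vote is consistent with $S$.
\end{proof}

For the second scheme we begin with the minimax argument of \cite{my}. We then replace their sampling step by a count of boxes, in the spirit of \cite{erdos}. This makes the kernel larger, but it gives precise control over the number of voters.

\begin{theorem}\label{thm bounded}
The class $\H$ has a bounded computable compression scheme with $2^{d+1}-1$ voters.
\end{theorem}
\begin{proof}
Put $s\coloneqq 2^d$ and fix $0<\eps\leq1/2$, depending only on $d$, with
\begin{equation}\label{eq eps}
(d+1)s\eps<\binom{2s-1}{s}^{-2^s}.
\end{equation}
Let $S\in\S_\H$. Consider the finitely many hypotheses $\A(T)$, where $T$ is a subsequence of $S$ of length at most $(cd/\eps)\log(2/\eps)$. By Fact~\ref{fact net} and the minimax theorem, there is a distribution $\mu$ on them such that on each example of $S$ a random $g\sim\mu$ errs with probability at most $\eps$.

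Call an $s$-tuple of hypotheses \textit{bad} if all its members err on a common example of $S$. Let $p$ be the probability that $s$ independent draws from $\mu$ are bad. We claim that
\begin{equation}\label{eq box}
p^{2^s}\leq(d+1)s\eps.
\end{equation}
Draw $g_A\sim\mu$ independently for all $A\seq[d+1]$. These index sets form $s$ complementary pairs. Selecting one set from each pair yields an $s$-tuple, and there are $2^s$ selections. The probability that all of them are bad is at least $p^{2^s}$. To see this, start with the indicator function of bad tuples and double its $s$ variables one at a time. At each step the inequality
\[
\mathbb{E}_{u,u',v}\big[F(u,v)F(u',v)\big]=\mathbb{E}_v\big[(\mathbb{E}_uF(u,v))^2\big]\geq\big(\mathbb{E}_{u,v}F(u,v)\big)^2
\]
shows that the new expectation is at least the square of the old one.

For $j\in[d+1]$, the tuple $(g_A)_{A\ni j}$ is one of the selections. If it is bad, let $z_j$ be the first example on which all its members err. For $j\notin A$, the hypothesis $g_A$ is independent of this tuple. So the probability that $z_j$ is defined and $g_A$ errs on it is at most $\eps$. There are $(d+1)s$ such pairs $(j,A)$. If \eqref{eq box} failed, there would thus be an outcome in which all $z_j$ are defined and $g_A$ errs on $z_j$ exactly if $j\in A$. Then the $z_j$ are distinct. Since $S\in\S_\H$, so are their domain points, and $\H$ shatters these $d+1$ points. This contradiction proves \eqref{eq box}.

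By \eqref{eq eps} and \eqref{eq box} we have $\binom{2s-1}{s}p<1$. Hence, with positive probability, no $s$ among $2s-1$ independent draws from $\mu$ are bad. The majority vote of such draws is consistent with $S$.
\end{proof}

\begin{remark}
By Fact~\ref{fact ft}(1), both theorems extend to every properly realizably SCPAC learnable class of VC-dimension at most $d$: apply them to an RER subclass with the same samples.
\end{remark}

\section{Lower Bounds for Computable Reconstruction}\label{sec lower}
\noindent Our main result shows that Theorem~\ref{thm tradeoff} has the right exponent until the number of voters almost reaches that of Theorem~\ref{thm bounded}. It makes no computability assumption on $\kappa$.

\begin{theorem}\label{thm main}
For every $d\geq2$ there is an RER class $\H$ with $\vc(\H)=d$ and the following property. If $1\leq s\leq 2^d-2$, then every compression scheme for $\H$ with $2s$ voters and computable reconstruction satisfies
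\[
k(m)\geq \tfrac16\, m^{1/s}-1\qquad\text{for all }m\geq 1.
\]
\end{theorem}

We first describe the idea for a single voter. The points come in $m$ types, and a sample has one point of each type. We split the available points of every type into a working part and a reserve, and we list a hypothesis that errs exactly on the reserves. Then we wait until the scheme has served all samples from the working parts. By a Ramsey argument we may assume that it always keeps the same types and uses the same tag. If it drops type $i$, we continue with the reserve of type $i$ and the working parts of the other types. From now on, this choice of types and tag reconstructs a hypothesis that errs at type $i$. After finitely many rounds no choice is left. On the surviving points each old hypothesis errs on exactly one type, which keeps the VC-dimension small. Discarding points according to the opponent's choice is an idea taken from the survival game of online Ramsey theory \cite{survival}.

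To handle several voters, we prescribe how old hypotheses behave on the surviving points.

\begin{definition}
A \textbf{template against $r$ voters} consists of a finite ordered set $Q$ of \textit{types}, a labeling $\ell\colon Q\to\Y$ and nonempty \textit{error sets} $E_1,\dots,E_D\seq Q$, where $D\geq1$, such that $\ell$ is not a combination of $r$ of the \textit{patterns} $p_i\coloneqq\ell\oplus\one_{E_i}$. Its \textbf{degree} is the largest number of indices $i$ for which the sets $E_i$ share a type. Its \textbf{hitting number} is the least size of a subset of $Q$ meeting every $E_i$.
\end{definition}

\begin{example}\label{ex single}
For $m\geq2$ let $Q=[m]$, $\ell=\one_{\{1\}}$ and $E_i=\{i\}$ for $i\in[m]$. Then $p_1=0$, and $p_i(1)=p_i(i)$ while $\ell(1)\neq\ell(i)$ for $i\neq1$. So this is a template against one voter. It has degree $1$ and hitting number $m$.
\end{example}

\begin{example}\label{ex subsets}
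For $D\geq2s$ let $Q$ consist of all pairs $(y,A)$ with $y\in\Y$, $A\seq[D]$ and $|A|=s$. Put $\ell(y,A)\coloneqq y$ and $E_i\coloneqq\{(y,A)\colon i\in A\}$. Any $2s$ indices are contained in a union of two disjoint $s$-element sets $A,B\seq[D]$. For every $i\in A\cup B$ we have $p_i(0,A)=\one_A(i)=p_i(1,B)$, although these two types have different labels. So this is a template against $2s$ voters. It has $2\binom Ds$ types and degree $s$, hence hitting number at least $D/s$.
\end{example}

Fix a template and a finite nonempty set $C$ of colors. A \textit{typed set} is a finite set $V$ with a map $\tau\colon V\to Q$. An \textit{edge} in $V$ is a map $f\colon Q\to V$ with $\tau(f(q))=q$ for all $q$. A \textit{hypergraph} $(V,F)$ is a typed set with a nonempty set of edges. An \textit{embedding} of $(V,F)$ into $(W,G)$ is a type-preserving injection $\phi\colon V\to W$ with $\phi\circ f\in G$ for all $f\in F$. A \textit{Ramsey system} for $(V,F)$ is a hypergraph $(W,G)$ with a finite indexed family $\Phi$ of such embeddings, such that every coloring $G\to C$ is constant on $\{\phi\circ f\colon f\in F\}$ for some $\phi\in\Phi$. The next statement is the partite lemma of Ne\v{s}et\v{r}il and R\"odl \cite{nr}. We recall the proof because the appendix uses it.

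\begin{lemma}\label{lem hj}
Every hypergraph has a Ramsey system.
\end{lemma}
\begin{proof}
A word $\lambda\in(F\cup\{*\})^N$ containing at least one $*$ determines a \textit{line} in $F^N$, obtained by substituting the same $f\in F$ for all stars. By the Hales--Jewett theorem \cite{hj}, there is some $N$ such that every coloring $F^N\to C$ is constant on a line.

Let the points of type $q$ in $W$ be the $N$-tuples of points of type $q$ in $V$. Let $G$ consist of the edges $q\mapsto(f_1(q),\dots,f_N(q))$ for $(f_1,\dots,f_N)\in F^N$. For each word $\lambda$ as above, let the $j$-th coordinate of $\phi_\lambda(x)$ be $x$ if $\lambda_j=*$, and $\lambda_j(\tau(x))$ otherwise. Then $\phi_\lambda$ is an embedding that maps $F$ onto the line of $\lambda$.
\end{proof}

The following finite object records all ways in which the rounds described above can unfold. The set $R_v$ plays the role of the reserve.

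\begin{definition}\label{def arena}
An \textbf{arena} of depth $L$ is a finite rooted tree whose leaves all have depth $L$, with the following data. Each node $v$ carries a typed set $V_v$, a subset $R_v\seq V_v$ and a nonempty set $F_v$ of edges in $V_v\setminus R_v$. Each node $w$ other than the root carries an index $i(w)\in[D]$. For every inner node $v$ we require:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} If $w$ is a child of $v$, then $V_w\seq V_v$ with the same types, and
\[R_v\cap V_w=\{x\in V_w\colon\tau(x)\in E_{i(w)}\}.\]
\item\label{A2} For every coloring $F_v\to C$ there is a color $\gamma$ such that for each $i\in[D]$ some child $w$ with $i(w)=i$ has the following property: if $u$ is $w$ or a descendant of $w$, then every edge in $F_u$ agrees on $Q\setminus E_i$ with an edge in $F_v$ of color $\gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem arena}
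There are arenas of every depth.
\end{lemma}
\begin{proof}
For depth $0$ take one point of each type, the unique edge, and $R_v=\emptyset$. Given an arena of depth $L$, take $D$ disjoint copies of it. Let $(V,F)$ be the hypergraph formed by all points and edges of all nodes of these copies, and let $(W,G)$ with $\Phi$ be a Ramsey system for it.

We create a new root $v$ with one child for each pair $(\phi,i)\in\Phi\times[D]$. This child has index $i$, and its subtree is the $i$-th copy with its points renamed as follows. A point $x$ with $\tau(x)\notin E_i$ becomes $\phi(x)$. A point with $\tau(x)\in E_i$ becomes a fresh point of the same type, which lies outside $W$ and is used for no other point or child. Let $R_v$ be the set of all fresh points, $V_v\coloneqq W\cup R_v$ and $F_v\coloneqq G$.

The renaming is injective, so \ref{A1} and \ref{A2} persist below $v$. At $v$, condition \ref{A1} holds by construction. For \ref{A2}, choose $\phi$ such that all edges $\phi\circ f$ with $f\in F$ have the same color $\gamma$. An edge in the subtree of $(\phi,i)$ is a renamed edge $f\in F$, and it agrees with $\phi\circ f$ on $Q\setminus E_i$.
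\end{proof}

We now turn arenas into an RER class. As in \cite{sterk, rose}, each potential algorithm is defeated on its own finite block of the domain.

\begin{proposition}\label{prop diag}
Let $d\geq2$, and let a computable sequence of templates of degree at most $2^d-2$ be given, each together with its number of voters. There is an RER class $\H$ with $\vc(\H)\leq d$ and the following property. If a template in the sequence is against $r$ voters and has $m$ types, then for every compression scheme for $\H$ with $r$ voters and computable reconstruction, $k(m)$ is at least the hitting number of the template.
\end{proposition}
\begin{proof}
\textbf{I.~Blocks:} A \textit{task} consists of a template from the sequence, a program $e$ and a number $M\geq1$. Its set of colors is
\[
C\coloneqq\big\{(I,t)\colon I\seq Q,\ I\cap E_i=\emptyset\text{ for some }i\in[D],\ 0\leq t<M\big\}.
\]
For each task fix an arena of depth $|C|$. Being an arena is a decidable property of a finite object, so by Lemma~\ref{lem arena} one can be found by exhaustive search. Enumerate the tasks and identify the typed sets at the roots with consecutive intervals that partition $\N$. We call these intervals \textit{blocks}.

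Define the computable hypothesis $h_*$ by $h_*(x)\coloneqq p_1(\tau(x))$, using the template of the block of $x$. For a node $v$ of one of the arenas put
\[
h_v(x)\coloneqq\begin{cases}\ell(\tau(x))\oplus\one_{R_v}(x),&\text{if $x$ lies in the block of this arena,}\\ h_*(x),&\text{otherwise.}\end{cases}
\]
For an edge $f$ let $S_f\coloneqq((f(q),\ell(q)))_{q\in Q}$, and let $S_f^I$ be its subsequence indexed by $I\seq Q$. If $f\in F_v$, then $h_v$ is consistent with $S_f$. Moreover, \ref{A1} gives:
\begin{equation}\label{eq pattern}
\text{if $v$ is a proper ancestor of $u$, then $h_v=p_i\circ\tau$ on $V_u$ for some $i$.}
\end{equation}

\noindent\textbf{II.~Construction of $\H$:} Consider a task whose template is against $r$ voters, and a node $v$ of its arena. Call a color $(I,t)$ \textit{valid} for $f\in F_v$ at $v$ if $e$, on input $(S_f^I,t)$, returns a program that halts on all points of the block, and the resulting function on the block
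\begin{itemize}
\item is consistent with $S_f$, and
\item is a combination of $r$ functions taken from the restrictions of $h_*$, of $h_v$ and of the $h_u$ with $u$ an ancestor of $v$.
\end{itemize}
Validity is semi-decidable.

The process of the task starts at the root. On arriving at $v$ it lists $h_v$. It then searches until it has found a valid color for every edge in $F_v$, and it stays at $v$ forever if this never happens. Otherwise it obtains a coloring of $F_v$. If $v$ is an inner node, the process computes a color $\gamma_v=(I,t)$ as in \ref{A2}, chooses $i$ with $I\cap E_i=\emptyset$, and moves to a child that \ref{A2} provides for $i$. If $v$ is a leaf, it lets $\gamma_v$ be the color of any edge and stops. In both cases some edge in $F_v$ has color $\gamma_v$.

Let $\H$ consist of $h_*$ and all listed hypotheses. Running the processes in parallel shows that $\H$ is RER.\vspace{1.5mm}

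\noindent\textbf{III.~The VC-dimension:} Let $Z\neq\emptyset$ be finite and shattered by $\H$. Every member of $\H$ differs from $h_*$ on at most one block, so $Z$ lies in a single block. On this block, each member of $\H$ equals $h_*$ or some $h_u$ with $u$ on the path visited by the process.

Let $v$ be the last node of this path with $Z\seq V_v$. If the path continues to a child $w$, choose $x\in Z\setminus V_w$. Otherwise choose any $x\in Z$. We count the restrictions to $Z$ of those $h\in\H$ with $h(x)\neq\ell(\tau(x))$.
\begin{itemize}
\item Nodes $u$ after $v$ contribute none, since $R_u\seq V_w$.
\item The node $v$ contributes at most one.
\item By \eqref{eq pattern}, the hypothesis $h_*$ and the nodes before $v$ contribute only restrictions of functions $p_i\circ\tau$ with $\tau(x)\in E_i$. There are at most $2^d-2$ of these.
\end{itemize}
As $Z$ is shattered, $2^{|Z|-1}\leq2^d-1$. Therefore $|Z|\leq d$.\vspace{1.5mm}

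\noindent\textbf{IV.~Every process gets stuck in a search:} We show that the colors $\gamma_v$ along the path are distinct. Suppose that $\gamma_v=\gamma_u=(I,t)$, where $v$ comes before $u$. Take $f\in F_u$ of color $(I,t)$. By \ref{A2} and the choice of $i$ at $v$, some $f'\in F_v$ of color $(I,t)$ agrees with $f$ on $I$. Thus $S_f^I=S_{f'}^I$, and $e$ yields the same function $g$ on the block in both cases.

By validity at $v$, the function $g$ is a combination of $r$ functions, each of which comes from $h_*$ or from a proper ancestor of $u$. By \eqref{eq pattern}, $g\circ f$ is then a combination of $r$ patterns. By validity at $u$ we have $g\circ f=\ell$. This contradicts the definition of a template.

A path from the root to a leaf has $|C|+1$ nodes. Hence the search fails to terminate at some node.\vspace{1.5mm}

\noindent\textbf{V.~The kernel length:} Fix a template against $r$ voters with $m$ types, and a scheme $(\kappa,\rho)$ as in the statement. Let $e$ compute $\rho$, and let $M$ exceed all tags used on samples of length $m$. Let $v$ be the node at which the process of this task gets stuck. Since $F_v$ is finite, some $f\in F_v$ has no valid color at $v$.

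We have $S_f\in\S_\H$ because $h_v\in\H$. Write $\kappa(S_f)=(S_f^I,t)$, so that $t<M$. The hypothesis $\rho(S_f^I,t)$ is consistent with $S_f$ and is a combination of $r$ members of $\H$. Since the process never leaves $v$, each of these members agrees on the block with $h_*$, with $h_v$, or with $h_u$ for an ancestor $u$ of $v$. So $(I,t)$ would be valid for $f$ if it were a color. It follows that $I$ meets every $E_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Apply Proposition~\ref{prop diag} to the templates of Example~\ref{ex subsets} for all $1\leq s\leq2^d-2$ and $D\geq2s$. If $m<2\binom{2s}{s}$, then $m<4^s$ and the claimed bound is negative. Otherwise let $D\geq 2s$ be maximal with $2\binom Ds\leq m$. Then $m<2\binom{D+1}{s}\leq(6(D+1)/s)^s$, and therefore
\[
k(m)\geq \frac Ds\geq \frac16\,m^{1/s}-1.
\]
Finally, if $\vc(\H)\leq d-1$, then Theorem~\ref{thm bounded} would give a bounded computable scheme with $2^d-1\leq2(2^d-2)$ voters. This contradicts the bound just proved, so $\vc(\H)=d$.
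\end{proof}

\begin{remark}[Reductions to learning]
The scheme of \cite{my} accesses the class only by running a proper learner on realizable samples and evaluating its outputs. For an RER class, every reconstruction algorithm of this kind becomes computable once we substitute the learner $\A$ from Section~\ref{sec votes}. So no general reduction of this kind from bounded compression to proper learning works with $2^{d+1}-4$ voters, whatever its running time and however its size depends on $d$.
\end{remark}

\section{Proper Compression and the Effective VC-Dimension}\label{sec proper}
\noindent In view of Fact~\ref{fact ft}(3), one might hope to recover proper compression by assuming finite effective VC-dimension. To rule this out, we have to bound the VC-dimension of a whole arena, since an algorithm cannot know which path the process will take. The following lemma does so. It is proved in Appendix~\ref{app sparse}.

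\begin{lemma}\label{lem sparse}
For every template from Example~\ref{ex single}, every set of colors and every depth, there is an arena with the following property. The class of indicator functions of all sets $R_v$, together with that of the set of points of type $1$, has VC-dimension at most $3$.
\end{lemma}

\begin{theorem}\label{thm proper}
There is an RER class $\H\seq\Hfin$ with $\vc(\H)=2$ and $\evc(\H)\leq3$ such that every proper compression scheme for $\H$ with computable reconstruction satisfies $k(m)=m$ for all $m\geq2$.
\end{theorem}
\begin{proof}
Carry out the proof of Proposition~\ref{prop diag} with $d=2$ and the templates of Example~\ref{ex single}. In step~I, search only for arenas with the decidable property from Lemma~\ref{lem sparse}. This gives $\vc(\H)\leq2$ and $k(m)=m$. By Theorem~\ref{thm one} below, the VC-dimension is exactly $2$. Since $p_1=0$, we have $h_*=0$. So each member of $\H$ is supported in a single block, and $\H\seq\Hfin$.

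Let four points be given. If they do not all lie in one block, then $\H$ does not realize $(1,1,1,1)$ on them. Otherwise compute the finite class consisting of $h_*$ and the $h_v$ for \textit{all} nodes $v$ of the arena of this block. On the block it contains every restriction of a member of $\H$, and it arises from the class in Lemma~\ref{lem sparse} by adding $\ell\circ\tau$ modulo $2$. It therefore misses some tuple in $\Y^4$, which we can find. Hence $\evc(\H)\leq3$.
\end{proof}

By Fact~\ref{fact ft}, this class is both properly realizably SCPAC learnable and agnostically CPAC learnable. The next two results show that the example cannot be improved in two natural directions. In both proofs the kernel includes the largest point of the sample. This reduces the problem to a finite domain, much as in the ERM constructed in \cite{rose}.

\begin{theorem}\label{thm one}
Every RER class $\H$ with $\vc(\H)\leq1$ has a bounded computable proper compression scheme with kernels of length at most $3$.
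\end{theorem}
\begin{proof}
Let $h_0,h_1,\dots$ list $\H$ and fix $N\in\N$. We insert the indices $0,1,\dots$ one at a time into a cyclic order, computably in $N$. We maintain that for every $x\leq N$ the inserted indices $u$ with $h_u(x)=1$ form an arc, possibly empty or full. Their complement is then an arc as well.

To insert $n\geq1$, consider the arcs $J_x\coloneqq\{u<n\colon h_u(x)\neq h_n(x)\}$ for $x\leq N$. Any two of them are nested or disjoint, since otherwise $\H$ would shatter two points. If all of them are empty or full, insert $n$ anywhere. Otherwise take a maximal one among those that are neither empty nor full, and insert $n$ directly after its last element. By maximality, only a full $J_x$ can contain both neighbors of $n$. Hence all $J_x$ are still arcs after the insertion, as required.

Now let $S\in\S_\H$. Let $N$ be its largest point and $n$ the least index with $h_n$ consistent with $S$. If $n=0$, use the empty kernel and reconstruct $h_0$. Otherwise let $a$ and $b$ be the predecessor and the successor of $n$ at the time of its insertion. Choose examples $z$ and $z'$ of $S$ on which $h_a$ and $h_b$ err, respectively. Keep $z$, $z'$ and an example at $N$, and let the tag indicate their roles. The reconstruction returns $h_u$ for the least $u\geq1$ such that $h_u$ is correct on $z$ and $z'$ and, at the time $u$ is inserted, the hypothesis of its predecessor errs on $z$ and that of its successor errs on $z'$.

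The index $n$ qualifies. Suppose that some $u<n$ qualifies too. In the cyclic order on $\{0,\dots,n\}$, the indices erring on $z$ form an arc that avoids $u$ and $n$ and contains the predecessor of $n$. So this arc lies on the way from $u$ to $n$. Likewise, the indices erring on $z'$ lie on the way from $n$ to $u$. Starting from $u$, we therefore meet its original predecessor strictly before its original successor. This is impossible, since later insertions do not change the cyclic order on $\{0,\dots,u\}$. Hence the reconstruction returns $h_n$.
\end{proof}

\begin{theorem}[Fundamental Theorem for proper compression]\label{thm total}\

\noindent For any class $\H$ the following are equivalent:
\begin{enumerate}
\item $\H$ is properly agnostically SCPAC learnable.
\item $\vc(\H)<\infty$ and $\H$ has a total computable ERM.
\item $\H$ has a bounded computable compression scheme whose reconstruction is total and takes all its values in $\H$.
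\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\Leftrightarrow$(2) is Fact~\ref{fact ft}(2).

(2)$\Rightarrow$(3): Take $K$ and $M$ from Fact~\ref{fact chernikov}. Given $N$, we can compute the restriction $\H_N$ of $\H$ to $\{0,\dots,N\}$ by running the ERM on all labelings of this set. Regarding samples as sets, a finite search then finds the first proper scheme $(\kappa_N,\rho_N)$ for $\H_N$ with the bounds $K$ and $M$.

For $S\in\S_\H$ with largest point $N$, keep the kernel of $\kappa_N(S)$ and an example at $N$. The tag consists of the tag of $\kappa_N(S)$ and a bit saying whether that example belongs to the kernel of $\kappa_N(S)$. The reconstruction reads off $N$, applies $\rho_N$, and extends the result to a member of $\H$ using the ERM. On inputs that cannot be decoded in this way, it returns a fixed computable member of $\H$.

(3)$\Rightarrow$(2): Let the kernels have length at most $K$ and let the tags be below $M$. Given a sample $S$ of length $m$, apply $\rho$ to all relabelings of all subsequences of length at most $K$, with all tags below $M$. This produces at most $M(2m+1)^K$ members of $\H$. They realize every labeling of the points of $S$ that $\H$ realizes. Hence $\vc(\H)<\infty$, and choosing one of them with the fewest errors on $S$ is a total computable ERM.
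\end{proof}

\begin{remark}
For an RER class, the set $\S_\H$ is recursively enumerable. The halting problem therefore computes a total ERM, and the above proof relativizes. So the classes of Theorems~\ref{thm main} and~\ref{thm proper} have bounded proper schemes that are computable from the halting problem.
\end{remark}

\section{Summary and Open Questions}\label{sec sum}
Classically, finite VC-dimension, proper learnability and bounded proper compression are equivalent. For algorithms, proper compression still characterizes proper agnostic SCPAC learning, provided that the reconstruction is total. In the realizable setting the equivalence fails, even for RER classes of small effective VC-dimension. What remains true there is compression by majority vote. The least number of voters that gives bounded computable schemes for all RER classes of VC-dimension $d\geq 2$ lies between $2^{d+1}-3$ and $2^{d+1}-1$.

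We have not settled which of these three values is correct. For $d=1$, Theorem~\ref{thm one} shows that $2^{d+1}-3=1$ voter suffices.

\begin{question}
Does every RER class of VC-dimension $d\geq2$ have a bounded computable compression scheme with $2^{d+1}-3$ voters?
\end{question}

Our construction shrinks the set of available points in many successive rounds, and it gives no bound on the Littlestone dimension, which governs online learning.

\begin{question}
Does every RER class of finite Littlestone dimension have a bounded computable proper compression scheme?
\end{question}

\begin{thebibliography}{BHM$^{+}$17}

\bibitem[AAB$^{+}$20]{agar}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner and R.~Urner.
On learnability with computable learners.
In \textit{Proceedings of ALT}, 2020.

\bibitem[BEHW89]{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
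\textit{J.~ACM}, 36(4):929--965, 1989.

\bibitem[BHM$^{+}$17]{emx}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka and A.~Yehudayoff.
A learning problem that is independent of the set theory ZFC axioms.
arXiv:1711.05195, 2017.

\bibitem[Che26]{chernikov}
A.~Chernikov.
Proper sample compression schemes for VC classes.
arXiv:2611.40502, 2026.

\bibitem[DKRS23]{rose}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas and T.~Steifer.
Find a witness or shatter: the landscape of computable PAC learning.
In \textit{Proceedings of COLT}, 2023.

\bibitem[Erd64]{erdos}
P.~Erd\H{o}s.
On extremal problems of graphs and generalized graphs.
\textit{Israel J.~Math.}, 2:183--190, 1964.

\bibitem[Fre95]{freund}
Y.~Freund.
Boosting a weak learning algorithm by majority.
\textit{Inform.~and Comput.}, 121(2):256--285, 1995.

\bibitem[HJ63]{hj}
A.~W.~Hales and R.~I.~Jewett.
Regularity and positional games.
\textit{Trans.~Amer.~Math.~Soc.}, 106:222--229, 1963.

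\bibitem[HW87]{hw}
D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries.
\textit{Discrete Comput.~Geom.}, 2:127--151, 1987.

\bibitem[KK09]{survival}
H.~A.~Kierstead and G.~Konjevod.
Coloring number and on-line Ramsey theory for graphs and hypergraphs.
\textit{Combinatorica}, 29(1):49--64, 2009.

\bibitem[KK25]{kk}
D.~Kattermann and L.~S.~Krapp.
Recursively enumerably representable classes and computable versions of the Fundamental Theorem of Statistical Learning.
arXiv:2511.02644, 2025.

\bibitem[LW86]{lw}
N.~Littlestone and M.~K.~Warmuth.
Relating data compression and learnability.
Manuscript, 1986.

\bibitem[MY16]{my}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
\textit{J.~ACM}, 63(3), Article 21, 2016.

\bibitem[NR89]{nr}
J.~Ne\v{s}et\v{r}il and V.~R\"odl.
The partite construction and Ramsey set systems.
\textit{Discrete Math.}, 75:327--334, 1989.

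\bibitem[PSC]{expo}
\textit{Proper sample compression requires exponential size}.
Preprint, arXiv:2612.44200.

\bibitem[Ste22]{sterk}
T.~F.~Sterkenburg.
On characterizations of learnability with computable learners.
In \textit{Proceedings of COLT}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem sparse}}\label{app sparse}
We repeat the construction of Lemma~\ref{lem arena} with Ramsey systems whose copies overlap only slightly. Such systems come from the partite construction of Ne\v{s}et\v{r}il and R\"odl \cite{nr}. We prove the version that we need. Call two distinct points of a hypergraph \textit{separated} if no edge passes through both.

\begin{lemma}\label{lem partite}
Every hypergraph $(V,F)$ has a Ramsey system $(W,G)$, $\Phi$ such that for all separated $x,x'\in V$ and all $\phi\in\Phi$:
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} $\phi(x)$ and $\phi(x')$ are separated in $(W,G)$.
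\item\label{R2} No other member of $\Phi$ has both $\phi(x)$ and $\phi(x')$ in its image.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(W',G')$ with $(\phi_\lambda)_\lambda$ be the system from the proof of Lemma~\ref{lem hj}. It satisfies \ref{R1}. Indeed, if the edge given by $(f_1,\dots,f_N)$ passes through $\phi_\lambda(x)$ and $\phi_\lambda(x')$, and $\lambda_j=*$, then $f_j$ passes through $x$ and $x'$. Write $G'=\{g_1,\dots,g_n\}$, and note that each of these edges lies on some line.

We construct hypergraphs $P_0,\dots,P_n$. Each $P_j$ comes with a family $\Phi_j$ of embeddings of $(V,F)$ satisfying \ref{R2}. It also comes with a type-preserving map $\pi$ to $W'$ that sends edges to edges, such that $\pi\circ\phi$ is one of the $\phi_\lambda$ for every $\phi\in\Phi_j$. The existence of $\pi$ implies \ref{R1}.

Let $P_0$ be a disjoint union of copies of $(V,F)$, one for each $\lambda$, and let $\pi$ act as $\phi_\lambda$ on that copy. Let $\Phi_0$ consist of the inclusions of these copies.

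Given $P_{j-1}$, let $U$ be the set of points that $\pi$ maps to points of $g_j$. The edges inside $U$ are exactly those mapped to $g_j$, and there is at least one. Take a Ramsey system $U^*$, $\Psi$ for this hypergraph. For each $\psi\in\Psi$ attach a copy of $P_{j-1}$ to $U^*$, using $\psi$ on $U$ and fresh points elsewhere. Call the resulting embedding $\bar\psi$ and the resulting hypergraph $P_j$. Define $\pi$ on $U^*$ by $x\mapsto g_j(\tau(x))$, and on the attached copies by $\pi\circ\bar\psi=\pi$. These definitions are compatible. Let $\Phi_j$ consist of the maps $\bar\psi\circ\phi$, indexed by $(\psi,\phi)\in\Psi\times\Phi_{j-1}$.

To check \ref{R2}, suppose that $\bar\psi(\phi(x))$ and $\bar\psi(\phi(x'))$ both lie in the image of the member with index $(\psi',\phi')\neq(\psi,\phi)$. If $\psi'=\psi$, this contradicts \ref{R2} for $\Phi_{j-1}$. Otherwise both points lie in $U^*$. Then $g_j$ passes through $\pi(\phi(x))$ and $\pi(\phi(x'))$, contradicting \ref{R1} for $(W',G')$.

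It remains to show that $P_n$ with $\Phi_n$ is a Ramsey system. Given a coloring of $P_n$, we can pull it back along some $\bar\psi$ to a coloring of $P_{n-1}$ that is constant on the edges mapped to $g_n$. Further pullbacks preserve this property, because $\pi\circ\bar\psi=\pi$. After $n$ steps we reach a coloring of $P_0$ in which the color of an edge depends only on its image in $G'$. The induced coloring of $G'$ is constant on the line of some $\lambda$. The corresponding copy of $(V,F)$ in $P_0$ then yields a member of $\Phi_n$ whose edges all have the same color.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem sparse}]
Recall that $E_i=\{i\}$ in Example~\ref{ex single}.\vspace{1.5mm}

\noindent\textbf{I.~Sparse arenas:} Construct arenas as in Lemma~\ref{lem arena}, always using a Ramsey system from Lemma~\ref{lem partite}. We show by induction on the depth:
\begin{enumerate}[label=(S\arabic*)]
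\item\label{S1} Each edge of each node passes through at most one point of each $R_u$.
\item\label{S2} If $u$ and $u'$ do not lie on a common path from the root, then $|R_u\cap R_{u'}|\leq1$.
\end{enumerate}
Both statements are trivial at depth $0$. Consider the inductive step, with new root $v$. The edges in $F_v$ avoid $R_v$. An edge in the subtree of $(\phi,i)$ meets $R_v$ only in its point of type $i$. So \ref{S1} holds for $R_v$.

Now let $u$ lie in the subtree of $(\phi,i)$, and let $z,z'\in R_u$ be distinct. By induction, they arise by renaming two separated points $x,x'$ of $(V,F)$. In particular, no edge in this subtree passes through both. Suppose that an edge of $v$ or of another subtree does. Then neither point is fresh, so $z=\phi(x)$ and $z'=\phi(x')$. The points of such an edge that are not fresh lie on a common edge in $G$, which contradicts \ref{R1}. This proves \ref{S1}.

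Within one subtree, \ref{S2} holds by induction. Suppose that $z$ and $z'$ also lie in $R_{u'}$, where $u'$ belongs to the subtree of $(\phi',i')\neq(\phi,i)$. Again neither point is fresh. If $\phi'=\phi$, then the two subtrees have disjoint point sets, which is a contradiction. If $\phi'\neq\phi$, we contradict \ref{R2}. This proves \ref{S2}.\vspace{1.5mm}

\noindent\textbf{II.~No four points are shattered:} Regard the set of points of type $1$ as the set $R_v$ of an additional node $v$ above the root. By \ref{A1}, whenever $v$ is a proper ancestor of $u$, the intersection $R_v\cap R_u$ consists of all points of $R_u$ of one particular type.

Suppose that a set $Z$ of four points is shattered. Choose four nodes whose sets $R_v$ meet $Z$ in its four three-element subsets. Any two of these sets share two points, so by \ref{S2} the nodes lie on a common path. Let $u$ be the deepest of them and write $R_u\cap Z=\{a,b,c\}$. One of the other three sets meets $\{a,b,c\}$ in $\{a,b\}$, which gives $\tau(a)=\tau(b)\neq\tau(c)$. Another meets it in $\{a,c\}$, which gives $\tau(a)=\tau(c)$. This is a contradiction.
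\end{proof}

\end{document}
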